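# Hiding the Iterates Does Not Help: Composition Is Tight for Smooth Non-Convex Noisy Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth convex losses on a bounded domain, the privacy loss of the last iterate of noisy gradient descent stops growing after polynomially many steps. Whether this survives mild non-convexity has remained open. Known upper bounds for general smooth losses either have exponential constants or do not vanish with the dataset size, and known exact attacks need non-smooth losses or an unbounded domain. We show that it does not survive. Fix any step size, noise level, Lipschitz constant and smoothness constant, however small. On a ball of radius $O(d)$ in $\mathbb R^d$, we construct losses for which the last iterate **attains the composition bound, up to a factor arbitrarily close to one, for $e^{\Omega(d)}$ iterations**. The dataset size needed for privacy at all times is therefore exponential in the radius, whereas it is at most linear for convex losses. The exponent has the optimal order. The construction uses the discretization error of the algorithm to drive a counter, which stores a sufficient statistic of the hidden trajectory in the released weights.

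## 1 Introduction

Noisy gradient descent is the standard method for training models under differential privacy. Its usual analysis charges for every iterate, although typically only the last one is released. For smooth convex losses this is wasteful: on a bounded domain, the privacy loss of the last iterate reaches a plateau (Altschuler & Talwar, 2022). Altschuler and Talwar note that unrestricted non-convex losses admit counterexamples, and ask whether mild non-convexity can be tolerated. Ye & Shokri (2022) also ask whether convexity can be relaxed.

The usual meaning of mild non-convexity is a small bound $L$ on the Hessian. This case gives grounds for optimism. When the step size $\eta$ satisfies $\eta L\ll1$, each gradient step is close to the identity. The algorithm then resembles a reversible diffusion, and a bounded domain seems to leave it no room to accumulate evidence about one example.

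We prove that it accumulates essentially all of the evidence.

- **Composition is tight, including its constant.** For every $\eta L>0$, the Rényi divergence between last iterates on adjacent datasets can be $1-\gamma$ times the divergence between entire trajectories. This lasts for $e^{\Omega(d)}$ steps on a ball of radius linear in $d$ (Theorem 3.1). The example that differs has a linear loss.
- **The last iterate can record the noise.** One fixed loss, with arbitrarily small gradient and Hessian, makes the last iterate reveal the sum of all noise injected along a chosen direction (Theorem 3.2).
- **Privacy at all times needs exponentially many examples.** With radius $R$ and noise scale $\sigma$, the required number is $\exp(\Theta(R/\sigma))$ (Corollary 4.3). The lower bound also holds with minibatches (Theorem 4.1).

## 2 Related work

### 2.1 Hidden-state privacy

Privacy amplification by iteration is due to Feldman et al. (2018). Bounds independent of the number of steps were proved for strongly convex losses by Chourasia et al. (2021) and Ye & Shokri (2022), and for convex losses by Altschuler & Talwar (2022).

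Without convexity, two kinds of upper bound are known on bounded domains. Asoodeh & Diaz (2023) and Chien et al. (2024) give bounds that vanish as the dataset size $n$ grows, with constants exponential in $R^2/\sigma^2$. Chien & Li (2025) give a polynomial plateau for smooth losses, but it is at least of order $\eta LR^2/\sigma^2$ for every $n$. Bertazzi et al. (2025) treat a non-convex setting on an unbounded domain. Our results exclude a general bound that is polynomial in the problem parameters, uniform in time, and polynomially vanishing in $n$.

The closest lower bound is due to Annamalai (2024), who builds a non-smooth loss that writes the log-likelihood ratio of the trajectory into the final iterate. We pursue the same goal under smoothness and boundedness. Cebere et al. (2025) and Steinke et al. (2024) audit the last iterate using crafted gradients and linear losses.

Mixing for non-convex losses is studied by Daeijavad & Asoodeh (2026). Slow mixing does not by itself give a privacy lower bound, because the two runs start at the same point and their drifts differ by only $O(1/n)$.

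### 2.2 Ratchets and long curves

Alternating diffusion with descent in an asymmetric periodic potential creates directed motion. This is the principle of the flashing ratchet (Ajdari & Prost, 1992; Reimann, 2002). The irreversibility of discretized Langevin dynamics is studied by Katsoulakis et al. (2014). Storing a real number on a long curve in a flat torus is a known technique in analog coding (Vaishampayan & Costa, 2003). We combine these ideas and analyze the result with the martingale method of Gordin (1969).

## 3 Tightness of Composition

### 3.1 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_R$ for the closed ball of radius $R$ about the origin. The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$, with $D_1=\mathrm{KL}$. Total variation distance is $\mathrm{TV}$.

**Problem Setting.** A dataset consists of $n$ losses $\ell_i\in C^2(\mathbb R^d)$ with $|\nabla\ell_i|\le G$ and $\|\nabla^2\ell_i\|\le L$. Adjacent datasets differ in one loss. Projected noisy gradient descent on a closed convex set $K$ is

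$$w_0=0,\qquad w_{t+1}=\Pi_K\Big[w_t-\frac\eta n\sum_{i=1}^n\nabla\ell_i(w_t)+\sigma Z_t\Big],$$

where the $Z_t$ are independent standard Gaussian vectors. Let $\pi_T$ and $\pi'_T$ be the laws of $w_T$ on adjacent datasets, and set

$$g=\frac{\eta G}{\sigma},\qquad \mu_T=\frac{2g\sqrt T}{n}.$$

Composition of Gaussian mechanisms (Mironov, 2017) gives $D_\alpha(\pi_T\|\pi_T')\le\alpha\mu_T^2/2$. This bound would hold even if every iterate were released.

### 3.2 Privacy Loss of the Last Iterate

**Theorem 3.1 (No amplification for smooth non-convex losses).** *There are absolute constants $c,C>0$ with the following property. Let $\eta,\sigma,G,L>0$, $\alpha\ge1$ and $\gamma\in(0,1)$, and put $a=c\min\{\eta L,\ g,\ \gamma/\alpha\}$. Suppose that*

$$d\ge C\log(1/a)\qquad\text{and}\qquad K\supseteq B_R\ \text{ with }\ R\ge C\sigma d/a^9.\tag{1}$$

*Then for every $n\ge2$ there are adjacent datasets such that, for all $1\le T\le e^{cd}$ with $\alpha\mu_T\le c\sqrt d$,*

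$$(1-\gamma)\frac{\alpha\mu_T^2}{2}\ \le\ D_\alpha(\pi_T\|\pi'_T)\ \le\ \frac{\alpha\mu_T^2}{2}.$$

*Proof sketch.* The differing example has loss $\pm G\langle e_d,w\rangle$, so it shifts the last coordinate of every noise vector. The sum of these coordinates is a sufficient statistic for the sign. The other examples carry the loss of Theorem 3.2, which copies that sum into the last iterate. The full proof is in Appendix B.

For comparison, convex losses with $\eta L\le2$ on $B_R$ stop accumulating privacy loss after $O(1+Rn/(\eta G))$ steps (Altschuler & Talwar, 2022). Theorem 3.1 shows that any fixed amount of negative curvature removes this effect once the domain is polynomially large.

**Remark.** Some restriction on $\mu_T$ is necessary, since the last step alone bounds the divergence on a bounded domain. Ours covers all constant privacy levels when $d$ is large.

The main ingredient is the next result, stated with $\eta=\sigma=1$.

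**Theorem 3.2 (Recording the noise).** *There are absolute constants $c_0,C_0>0$ such that, for all $0<a\le c_0$ and $d\ge C_0$, there is a smooth $F:\mathbb R^d\to\mathbb R$ with $|\nabla F|,\|\nabla^2F\|\le C_0a$ and the following property. Let $K\supseteq B_{192d/a^9}$ be closed and convex, let $1\le T\le e^{c_0d}$, and define*

$$x_0=0,\qquad x_{t+1}=\Pi_K[x_t-\nabla F(x_t)+Z_t],\qquad W=\frac1{\sqrt T}\sum_{t<T}\langle e_d,Z_t\rangle .$$

*Then there are a measurable map $\mathrm{dec}:\mathbb R^d\to\mathbb R$ and a function $\mathcal E$ of the noise such that*

$$\mathbb P\big(\mathrm{dec}(x_T)\ne W+\mathcal E\big)\le e^{-c_0d},\qquad \mathbb E\,e^{\lambda\mathcal E}\le e^{(C_0a\lambda)^2/2}\quad\text{for all }\lambda\in\mathbb R.$$

*Proof sketch.* The loss has a valley that follows a curve of length $e^{\Omega(d)}$. Let $y$ be the position along the curve, and let $s=\langle e_d,x\rangle$ be one of the transverse coordinates. A weak restoring force $-\theta s$ keeps $s$ bounded, so that $\sqrt T\,W\approx s_T+\theta\sum_ts_t$.

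The floor of the valley carries a small periodic ripple whose asymmetry is proportional to $s$. A diffusion in a fixed periodic potential has zero mean velocity, but the discrete algorithm does not. We tune its velocity to be about $A\theta s$, with $A$ of order $1/a$. Then $y_T\approx A\theta\sum_ts_t$ up to fluctuations of order $\sqrt T$. Hence $s_T+y_T/A$, after centering, recovers $\sqrt T\,W$ with error of order $a\sqrt T$.

The difficulty is that the errors made at each step are only polynomially small, while $T$ is exponential. A contraction estimate shows that their sum stays within $O(\sqrt T)$ of a deterministic number. The full proof is in Appendix A.

## 4 Privacy at All Times: The Role of Dataset Size

A larger dataset dilutes each example, whether the added examples are private or public. We now determine how large it must be to protect an example for every run length. In this section we also allow minibatches: each step averages the gradients over a fresh uniformly random subset of $b$ examples.

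**Theorem 4.1 (Membership inference with minibatches).** *There are absolute constants $c,C>0$ such that the following holds. Put $a=c\min\{\eta L,g,1\}$ and assume (1). For all integers $b,n$ with $g\le b\le n\le e^{cd}$, there are adjacent datasets with $\mathrm{TV}(\pi_T,\pi_T')\ge0.8$ at $T=\lceil100n^2/g^2\rceil$.*

*Proof sketch.* The attack outputs the sign of $\mathrm{dec}(x_T)$. A second-moment bound on the likelihood ratio transfers Theorem 3.2 to the minibatch runs. See Appendix C.1.

The condition $b\ge g$ says that the noise scale is at least the contribution of one example to a step. The following converse is a multi-step form of the contraction argument of Asoodeh & Diaz (2023), using noise shifts as in Feldman et al. (2018).

**Proposition 4.2.** *If $K=B_R$, then for all $b$, $d$, $T$ and all adjacent datasets,*

$$\mathrm{TV}(\pi_T,\pi'_T)\le\frac{2(R/\sigma+g)}{n}\,e^{8g(R/\sigma+g)}.$$

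The proof is in Appendix C.2.

Let $n^\star(R)$ be the least $N$ such that the full-batch algorithm on $B_R$ has $\mathrm{TV}(\pi_T,\pi'_T)\le1/2$ for all $n\ge N$, all $d$ and $T$, and all adjacent datasets.

**Corollary 4.3 (Critical dataset size).** *For any fixed $\eta L>0$ and $g>0$, we have $\log n^\star(R)=\Theta(R/\sigma)$ as $R/\sigma\to\infty$.*

*Proof.* The upper bound is Proposition 4.2. For the lower bound, apply Theorem 4.1 with $d=\lfloor a^9R/(C\sigma)\rfloor$ and $b=n=\lfloor e^{cd}\rfloor$. ∎

For convex losses with $\eta L\le2$, the bound of Altschuler & Talwar (2022) gives $n^\star(R)=O(R/\sigma)$.

## 5 Future Work

Our losses are worst-case constructions, and we have not optimized the constants or the exponent in $a^{-9}$. Some growth of the radius as $\eta L\to0$ is unavoidable, since the losses become linear in that limit. The sharp dependence is open.

With minibatches, we show that privacy fails after $O(n^2/g^2)$ steps. We do not determine the exact worst-case privacy curve in that case.

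## 6 Conclusion

Smoothness, a small step size and a bounded domain do not replace convexity in hidden-state privacy. On domains of polynomial size, a full-batch accountant that uses only these assumptions cannot improve on composition by a constant factor until exponentially many steps have passed.

## Appendix A. Proof of Theorem 3.2

In this appendix, $c$ and $C$ are positive absolute constants that may change from line to line. We take $a$ sufficiently small and $d$ sufficiently large. We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5): if $h$ is $M$-Lipschitz and $Z$ is standard Gaussian, then

$$\mathbb E\,e^{\lambda(h(Z)-\mathbb Eh(Z))}\le e^{\lambda^2M^2/2}.\tag{2}$$

### A.1 Two preliminary lemmas

Let $\beta_p(y)=a\cos y-p\cos2y$, and let $\zeta\sim\mathcal N(0,1)$.

**Lemma A.1 (Velocity of the ratchet).** *There are an absolute constant $c_*>0$ and functions $\nu(p)$ and $\Xi(y,p)=y+\chi(y,p)$ with the following properties. The function $\chi$ is $2\pi$-periodic in $y$, and its derivatives up to order two are bounded by $C$ on $\mathbb R^2$. For $|p|\le a$,*

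$$\mathbb E\,\Xi\big(y+\beta_p(y)+\zeta,\,p\big)=\Xi(y,p)+\nu(p),\qquad|\nu'(p)-c_*a^2|\le Ca^3 .$$

*Proof.* Write $\beta=\beta_p$. Let $\mathsf G$ be convolution with the standard Gaussian on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\langle\cdot\rangle$ denote the mean over $\mathbb T$. The required identity is

$$\chi(y)-(\mathsf G\chi)(y+\beta(y))+\nu=\beta(y).\tag{3}$$

The left side is a bounded linear operator from $\{\chi\in C^2(\mathbb T):\langle\chi\rangle=0\}\times\mathbb R$ to $C^2(\mathbb T)$. It is analytic in $(a,p)$, because the wrapped Gaussian density is entire. It is invertible at $(0,0)$, because $\mathsf G$ commutes with differentiation and strictly contracts mean-zero functions in the supremum norm. Hence (3) has a solution that is analytic in $(a,p)$ on a fixed neighborhood of the origin. Multiplying $\chi$ by a fixed smooth cutoff in $p$ gives the global bounds.

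To expand $\nu$, put $\psi=\mathsf G\chi$. Then (3) reads

$$(\chi-\psi)+\nu=\beta+\beta\psi'+\tfrac12\beta^2\psi''+\cdots.$$

Also $\psi=H(\chi-\psi)$, where $H$ annihilates constants and multiplies frequency $j\ge1$ by $H_j=(e^{j^2/2}-1)^{-1}$. Comparing terms of degree one and two in $(a,p)$ gives

$$\nu_1=\langle\beta\rangle=0,\qquad\psi_1=H\beta,\qquad\nu_2=\langle\beta\psi_1'\rangle=0,\qquad\psi_2=H(\beta\psi_1').$$

Since $H$ is self-adjoint and commutes with differentiation,

$$\nu_3=\langle\beta\psi_2'\rangle+\tfrac12\langle\beta^2\psi_1''\rangle=-\langle\beta(\psi_1')^2\rangle+\tfrac12\langle\beta^2\psi_1''\rangle .$$

With $\psi_1=aH_1\cos y-pH_2\cos2y$, we compute

$$\langle\beta(\psi_1')^2\rangle=a^2p\,(H_1^2/4-H_1H_2),\qquad\langle\beta^2\psi_1''\rangle=a^2p\,(H_1/2+H_2).$$

Thus $\nu_3=c_*a^2p$, where

$$c_*=H_1H_2-H_1^2/4+H_1/4+H_2/2=0.1108\ldots$$

The remaining terms have degree at least four. Their $p$-derivative is therefore $O(a^3)$ when $|p|\le a$. ∎

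**Lemma A.2 (A long curve).** *For every $\rho>0$ there are a skew-symmetric $d\times d$ matrix $J$, a vector $x_*\perp e_d$, and a number $Y\ge\rho e^{cd}$ such that $Je_d=0$, $\|J\|\le2/\rho$, $|x_*|\le\rho$, $|Jx_*|=1$, and*

$$|e^{yJ}x_*-x_*|\ge c\min\{|y|,\rho\}\qquad\text{for }|y|\le6Y.$$

*Proof.* By scaling, take $\rho=1$. Let $k=\lfloor(d-1)/2\rfloor$ and identify the first $2k$ coordinates with $\mathbb C^k$. Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $[1,2]$. Set $J=\mathrm{diag}(i\omega_j)$ and $(x_*)_j=1/(\omega_j\sqrt k)$, both zero on the remaining coordinates. Then

$$|e^{yJ}x_*-x_*|^2\ge\frac1k\sum_j\sin^2(\omega_jy/2).$$

For $|y|\le1$, the right side is at least $cy^2$. For $|y|\ge1$, its expectation is at least an absolute constant $c'>0$, since it is continuous, positive, and tends to $1/2$. By Hoeffding's inequality it falls below $c'/2$ with probability at most $e^{-c'^2k/2}$. It is also 1-Lipschitz in $y$. A union bound over a grid of mesh $c'/4$ shows that suitable frequencies exist. ∎

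### A.2 The loss

Set

$$\theta=\frac{a^8}{64d},\qquad\kappa=\frac\theta{a^3},\qquad r=\frac{a^4}\theta,\qquad\rho=\frac1{a\theta},\qquad A=\frac{c_*}a .$$

We will use the relations

$$\kappa r=a,\qquad r/\rho=a^5,\qquad\kappa\le a^5,\qquad d/r=a^4/64,\qquad A\theta=c_*a^2\kappa .$$

Take $J,x_*,Y$ from Lemma A.2. Let $\tau=Jx_*$ and $N=\tau^\perp$, so that $e_d\in N$. We identify $(y,z)\in\mathbb R\times N$ with $y\tau+z$ and write $s=\langle e_d,z\rangle$. Define

$$\Psi(y,z)=e^{yJ}(x_*+z)-x_* .$$

Then $\Psi(0,z)=z$, $D\Psi(0,0)=I$, and $\|D^2\Psi\|\le C/\rho$ for $|z|\le\rho$. By the inverse function theorem, there is an absolute $c_1>0$ such that $\Psi$ is injective on $B_{6c_1\rho}$ and has a local inverse on $B_{3c_1\rho}$ with second derivatives at most $C/\rho$.

The map $\Psi$ is also injective on the tube $\{|y|<3Y,\ |z|<3r\}$. Indeed, $\Psi(y,z)=\Psi(y',z')$ implies $\Psi(y-y',z)=\Psi(0,z')$, and hence $|e^{(y-y')J}x_*-x_*|\le6r$. Lemma A.2 then gives $|y-y'|\le Cr$, and local injectivity applies.

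On the tube, $D\Psi$ is within $Ca^5$ of an orthogonal matrix. So $(y,z)$ are smooth coordinates on its image, with first derivatives at most $2$ and second derivatives at most $C/\rho$.

Fix a smooth cutoff $\varsigma$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$f(y,z)=\frac\theta2|z|^2-a\sin y+\frac\kappa2\,s\sin2y,\qquad F(\Psi(y,z))=f(y,z)\,\varsigma(|z|/r)\,\varsigma(|y|/Y),$$

and set $F=0$ outside the image of the tube. For $|z|\le2r$, each of $|f|/r$, $|\nabla f|$ and $\|\nabla^2f\|$ is at most $Ca$. Since $Y\ge r\ge1$, we obtain $|\nabla F|,\|\nabla^2F\|\le Ca$ everywhere.

### A.3 The algorithm in moving coordinates

Let $x=\Psi(y,z)$ with $|y|\le Y$ and $|z|\le r$. Write $\nabla F(x)=e^{yJ}(f_\tau\tau+f_N)$ with $f_N\in N$. The chain rule gives

$$f_N=\theta z+\tfrac\kappa2\sin(2y)\,e_d,\qquad f_\tau\,(1+\langle\tau,Jz\rangle)+\langle f_N,Jz\rangle=\partial_yf=-\beta_{\kappa s}(y).$$

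Here $\langle f_N,Jz\rangle=0$, because $J$ is skew-symmetric and $Je_d=0$. Write the noise as $Z=e^{yJ}(\zeta\tau+\xi)$, so that $\zeta$ and $\xi$ are independent standard Gaussians in $\mathbb R$ and $N$. Then

$$x-\nabla F(x)+Z=e^{yJ}(x_*+u\tau+v)-x_*,$$

where

$$u=\frac{\beta_{\kappa s}(y)}{1+\langle\tau,Jz\rangle}+\zeta,\qquad v=(1-\theta)z-\frac\kappa2\sin(2y)\,e_d+\xi .$$

Using the local inverse, define the curvature correction

$$\mathcal C(u,v)=\big(\Psi^{-1}(u,v)-(u,v)\big)\,\varsigma\big(|(u,v)|/(c_1\rho)\big),$$

extended by zero, and put

$$(y^+,z^+)=(y+u,\,v)+\mathcal C(u,v).\tag{4}$$

Whenever $|(u,v)|\le c_1\rho$, we have $x-\nabla F(x)+Z=\Psi(y^+,z^+)$. Since $\Psi$ preserves the last coordinate, we always have

$$s^+=(1-\theta)s-\tfrac\kappa2\sin2y+\langle e_d,Z\rangle.\tag{5}$$

The correction satisfies $\mathcal C(0,v)=0$, $D\mathcal C(0,0)=0$, $\|D\mathcal C\|\le C$ and $\|D^2\mathcal C\|\le C/\rho$. In particular, $(y^+,z^+)$ is a $C$-Lipschitz function of $Z$, and

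$$\|\partial_v\mathcal C\|\le\frac{C|u|}\rho,\qquad|\partial_u\mathcal C|\le\frac{C(|u|+|v|)}\rho,\qquad|\mathcal C|\le\frac{C|u|(|u|+|v|)}\rho .$$

Taking $L^2$ norms over the noise gives, uniformly in $y\in\mathbb R$ and $|z|\le r$,

$$\|\mathcal C\|_{L^2}+\|\partial_u\mathcal C\|_{L^2}\le Ca^5,\qquad\|\partial_v\mathcal C\|_{L^2}\le Ca\theta.\tag{6}$$

All derivatives in $y$ and $z$ below are taken at fixed $(\zeta,\xi)$. The definitions of $u$ and $v$ give

$$|\partial_yu|\le Ca,\qquad|\partial_zu|\le C\kappa,\qquad|\partial_yv|\le\kappa,\qquad\partial_zv=(1-\theta)I.\tag{7}$$

Define an **auxiliary chain** $X_t=(y_t,z_t)$ on $\mathbb R\times(N\cap B_r)$, driven by the same noise $Z_t$ as the algorithm:

$$X_0=(0,0),\qquad X_{t+1}=(y_t^+,\ \Pi_{B_r}z_t^+).$$

Let $P$ be its transition operator. Let $\Omega$ be the event that $|Z_t|\le2\sqrt d$ and $|z_t^+|\le r$ for all $t<T$.

**Lemma A.3 (Confinement).** *If $c_0$ is small enough and $T\le e^{c_0d}$, then $\mathbb P(\Omega^c)\le e^{-c_0d}$. On $\Omega$, we have $|y_t|\le Y$ and $x_t=\Psi(X_t)$ for all $t\le T$.*

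*Proof.* By (6),

$$\mathbb E|z^+|\le\sqrt{((1-\theta)|z|+\kappa)^2+d}+Ca^5 .$$

For $|z|\ge r/4$, the right side is at most

$$|z|-\theta r/4+4d/r+Ca^5\le|z|-a^4/8.$$

By monotonicity, $\mathbb E|z^+|\le\max\{|z|,r/4\}-a^4/8$ from every state. Applying (2) with $\lambda=ca^4$ gives

$$\mathbb Ee^{\lambda|z^+|}\le e^{\lambda|z|}+e^{\lambda r/4}.$$

Hence $\mathbb Ee^{\lambda|z_t^+|}\le(t+2)e^{\lambda r/4}$. Since $\lambda r\ge cd$, Markov's inequality and a union bound give

$$\mathbb P(\Omega^c)\le CT^2e^{-cd}+Te^{-d/2}\le e^{-c_0d}.$$

On $\Omega$, every step has $|(u,v)|\le3r\le c_1\rho$ and $|y^+-y|\le Cr\le\rho$. Thus $|y_t|\le T\rho\le Y$. Also $|\Psi(X_t)|\le3\rho=192d/a^9$, so $\Psi(X_t)\in K$. By induction, neither projection acts and $x_t=\Psi(X_t)$. ∎

### A.4 Controlling the accumulated error

For a function $h$ on the state space of the auxiliary chain, let $[h]_y$ and $[h]_z$ be its Lipschitz constants in $y$ and in $z$.

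**Lemma A.4 (Contraction).** *There is an absolute $q<1$ such that, for every Lipschitz $h$ that is $2\pi$-periodic in $y$, the function $Ph$ is also periodic and*

$$[Ph]_z\le(1-\theta/2)[h]_z+C\kappa[h]_y,\qquad[Ph]_y\le q[h]_y+Ca^5[h]_z .$$

*Proof.* Periodicity follows from (4). Extend $h$ to $\mathbb R\times N$ as $h(y,\Pi_{B_r}z)$. This preserves both constants, and $Ph=\mathbb Eh(y^+,z^+)$. By mollification we may assume that the extension is smooth.

Equations (4), (6) and (7) give $\mathbb E|\partial_zy^+|\le C\kappa$ and

$$\mathbb E\|\partial_zz^+\|\le1-\theta+Ca\theta+Ca^5\kappa\le1-\theta/2 .$$

The first inequality follows by the chain rule.

The same equations give $\mathbb E|(\partial_y-\partial_\zeta)y^+|\le Ca$ and $\mathbb E|(\partial_y-\partial_\zeta)z^+|\le Ca^5$. Gaussian integration by parts in $\zeta$ therefore yields

$$\big|\partial_yPh-\mathbb E[\zeta\,h(y^+,z^+)]\big|\le Ca[h]_y+Ca^5[h]_z .$$

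By (6), replacing $(y^+,z^+)$ with $(y+u,v)$ changes this expectation by at most $Ca^5([h]_y+[h]_z)$. Both $u-\zeta$ and $v$ are independent of $\zeta$. Using periodicity,

$$\begin{aligned}\big|\mathbb E[\zeta\,h(y+u,v)]\big|&=\big|\mathbb E\big[\zeta\,\big(h(y+u,v)-h(y+u-\zeta,v)\big)\big]\big|\\&\le[h]_y\;\mathbb E\big[|\zeta|\min\{|\zeta|,\pi\}\big].\end{aligned}$$

The last expectation is an absolute constant strictly below $\mathbb E\zeta^2=1$. Taking $a$ small proves the second inequality. ∎

Now define the statistic that the decoder reads, and its one-step drift:

$$\Phi(y,z)=\Xi(y,\kappa s)+As,\qquad\Delta(y,z)=\mathbb E\,\Phi(y^+,z^+)-\Phi(y,z).$$

The function $\Delta$ is $2\pi$-periodic in $y$.

**Lemma A.5 (The drift is nearly constant).** *We have $[\Delta]_y\le Ca^4$ and $[\Delta]_z\le C\theta$.*

*Proof.* Put $\mathbf p=(y+\beta_{\kappa s}(y)+\zeta,\ \kappa s)$ and $\mathbf h=(y^+,\kappa s^+)-\mathbf p$. Since $|\kappa s|\le a$, Lemma A.1 and (5) give

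$$\Delta=\big[\nu(\kappa s)-A\theta s\big]-\frac{A\kappa}2\sin2y+\mathbb E\big[\Xi(\mathbf p+\mathbf h)-\Xi(\mathbf p)\big].$$

The first term depends only on $s$. Its derivative is $\kappa(\nu'(\kappa s)-c_*a^2)$, which has absolute value at most $C\kappa a^3=C\theta$.

The second term depends only on $y$. Its derivative has absolute value at most $A\kappa\le Ca^4$.

For the third term, let $\mathcal C_y$ be the first component of $\mathcal C$. Then

$$\mathbf h=\Big(\beta_{\kappa s}(y)\big[(1+\langle\tau,Jz\rangle)^{-1}-1\big]+\mathcal C_y(u,v),\ \ \kappa(s^+-s)\Big).$$

Using $\|J\|\le2a\theta$, $|Jz|\le2a^5$ and (5)–(7), we get

$$\mathbb E|\mathbf h|+\mathbb E|\partial_y\mathbf h|\le Ca^5,\qquad\mathbb E\|\partial_z\mathbf h\|\le C(a^5\kappa+a\theta+\kappa\theta)\le C\theta .$$

Also $|\partial_y\mathbf p|\le C$ and $\|\partial_z\mathbf p\|\le C\kappa$. For either derivative $\partial$, the bounds on $\chi$ imply

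$$\big|\partial\big(\Xi(\mathbf p+\mathbf h)-\Xi(\mathbf p)\big)\big|\le C\big(|\mathbf h|\,\|\partial\mathbf p\|+\|\partial\mathbf h\|\big).$$

So the third term has Lipschitz constants at most $Ca^5$ in $y$ and $C\theta$ in $z$. ∎

### A.5 Completing the proof

Define $U_0=0$ and $U_{j+1}=\Delta+PU_j$. We claim that for an absolute constant $M$ and all $j$,

$$[U_j]_y\le a^3,\qquad[U_j]_z\le M.\tag{8}$$

Suppose that (8) holds for $j$. Lemmas A.4 and A.5, together with $\kappa a^3=\theta$, give

$$[U_{j+1}]_z\le(1-\theta/2)M+C\theta,\qquad[U_{j+1}]_y\le qa^3+Ca^4+CMa^5,$$

where $C$ does not depend on $M$. Choosing $M=2C$ and then $a$ small closes the induction.

For $t<T$, let

$$m_t=\Phi(y_t^+,z_t^+)-\Phi(X_t)-A\langle e_d,Z_t\rangle+U_{T-t-1}(X_{t+1})-U_{T-t}(X_t).$$

Given the past, $m_t$ has mean zero, by the recursion for $U_j$. It is also a $C$-Lipschitz function of $Z_t$. Indeed, $As_t^+-A\langle e_d,Z_t\rangle$ does not depend on $Z_t$, by (5). The remaining terms are controlled by Lemma A.1 and (8).

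Applying (2) at each step gives $\mathbb E\exp(\lambda\sum_tm_t)\le\exp(C\lambda^2T)$. Since $1/A=a/c_*$, the variable

$$\mathcal E=\frac1{A\sqrt T}\sum_{t<T}m_t$$

satisfies the required moment bound.

On $\Omega$ we have $X_{t+1}=(y_t^+,z_t^+)$, so the sum telescopes:

$$W+\mathcal E=\frac{\Phi(X_T)-\Phi(0,0)-U_T(0,0)}{A\sqrt T}.$$

Define $\mathrm{dec}(x)$ by the right side, with $X_T$ replaced by the tube coordinates of $x$, and set it to zero off the tube. Lemma A.3 completes the proof. ∎

## Appendix B. Proof of Theorem 3.1

**Reduction to Theorem 3.2.** Substitute $x=w/\sigma$ and replace each loss by $\eta\sigma^{-2}\ell(\sigma x)$. The step size and noise scale become $1$. The bounds on the gradient and Hessian become $g$ and $\eta L$.

Take $F$ from Theorem 3.2 and use the datasets

$$\ell_1=\dots=\ell_{n-1}=\tfrac n{n-1}F,\qquad\ell_n(x)=\mp g\langle e_d,x\rangle .$$

They are admissible once $2C_0c\le1$.

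Let $\mathbb P_m$ have density $L_m=e^{mW-m^2/2}$ with respect to the law of the noise, and let $Q_m$ be the law of $x_T$ under $\mathbb P_m$. This change of measure shifts each $Z_t$ by $me_d/\sqrt T$. Writing $\mu=\mu_T$, the two output laws are therefore $Q_{\mu/2}$ and $Q_{-\mu/2}$.

Put $\epsilon=C_0a\le1$, $V=W+\mathcal E$, and

$$\lambda=\alpha\mu,\qquad m_0=-\mu/2,\qquad m_1=m_0+\lambda .$$

Note that $0<m_1\le\lambda$ and $|m_0|\le\lambda$. We first prove

$$\mathrm{KL}(Q_{m_1}\|Q_{m_0})\ge(1-5\epsilon-a)\lambda^2/2.\tag{9}$$

**The ideal statistic.** For any $t>0$, the entropy inequality gives $t\,|\mathbb E_m\mathcal E|\le m^2/2+t^2\epsilon^2/2$. Hence $|\mathbb E_m\mathcal E|\le\epsilon|m|$. Hölder's inequality gives

$$\Lambda:=\log\mathbb E_{m_0}e^{\lambda V}=\log\mathbb E_0e^{m_1W+\lambda\mathcal E}-\frac{m_0^2}2\le\frac{(m_1+\epsilon\lambda)^2-m_0^2}{2}.$$

Therefore

$$\lambda\,\mathbb E_{m_1}V-\Lambda\ge(1-5\epsilon)\lambda^2/2.\tag{10}$$

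Together with Jensen's inequality, these bounds also give $|\Lambda|\le2\lambda^2$.

**The observable statistic.** Let $\widehat V$ be $\mathrm{dec}(x_T)$ clipped to $[-\sqrt d,\sqrt d]$, and let $\delta=\widehat V-V$. Theorem 3.2 gives $\mathbb P_0(\delta\ne0)\le e^{-c_0d}+2e^{-d/8}$.

For any bounded function $\phi$ of $x_T$,

$$\mathrm{KL}(Q_{m_1}\|Q_{m_0})\ge\mathbb E_{m_1}\phi+1-\mathbb E_{m_0}e^\phi .$$

Take $\phi=\lambda\widehat V-\Lambda$, and put $L'=L_{m_0}e^{\lambda V-\Lambda}$. The right side equals the left side of (10) plus

$$\mathbb E_0\big[\lambda\delta\,(L_{m_1}-L')-L'\,(e^{\lambda\delta}-1-\lambda\delta)\big].\tag{11}$$

Since $\lambda\le\sqrt d$, each of $|\log L_{m_1}|$, $|\log L'|$ and $|\lambda\delta|$ is at most $\lambda S$, where $S=3\sqrt d+|W|+|V|$. So the integrand in (11) has absolute value at most $3\lambda^2S^2e^{2\lambda S}\mathbf 1_{\delta\ne0}$. By Cauchy–Schwarz, the absolute value of (11) is at most

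$$C'\lambda^2\,d\,e^{C'\lambda\sqrt d}\;\mathbb P_0(\delta\ne0)^{1/2}$$

for an absolute constant $C'$. This is at most $a\lambda^2/2$ when $\lambda\le c\sqrt d$ and $d\ge C\log(1/a)$, with $c$ small and $C$ large. This proves (9), and with it the case $\alpha=1$.

**Higher orders.** For $\alpha>1$, Jensen's inequality under $Q_{m_1}$ gives

$$D_\alpha(Q_{\mu/2}\|Q_{m_0})\ge\mathrm{KL}(Q_{m_1}\|Q_{m_0})-\frac\alpha{\alpha-1}\mathrm{KL}(Q_{m_1}\|Q_{\mu/2}).$$

By data processing, the last divergence is at most $(\alpha-1)^2\mu^2/2$. Combining this with (9),

$$D_\alpha(Q_{\mu/2}\|Q_{-\mu/2})\ge\big(1-\alpha(5\epsilon+a)\big)\frac{\alpha\mu^2}2\ge(1-\gamma)\frac{\alpha\mu^2}2 .$$

The upper bound is composition. ∎

## Appendix C. Proofs for Section 4

We keep the normalization $\eta=\sigma=1$ of Appendix B.

### C.1 Proof of Theorem 4.1

Use $\ell_1=\dots=\ell_{n-1}=F$ and $\ell_n=F\mp\frac g2\langle e_d,\cdot\rangle$. These losses are admissible for small $c$. The algorithm is then the recursion of Theorem 3.2, driven by the effective noise $Z_t\pm hI_te_d$. Here $h=g/(2b)\le1/2$, and the $I_t$ are independent Bernoulli variables with mean $p=b/n$.

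The assumptions give $T\le101e^{2cd}/a^2\le e^{c_0d}$ and $25\le Tp^2h^2\le26$.

Computed from the effective noise, $W$ has mean $\pm ph\sqrt T$ and variance at most $17/16$. By Chebyshev's inequality, $\pm W>1$ with probability at least $0.93$.

The likelihood ratio of the effective noise with respect to standard noise has second moment

$$\big(1+p^2(e^{h^2}-1)\big)^T\le e^{2Tp^2h^2}\le e^{52}.$$

By Cauchy–Schwarz and Theorem 3.2, on either dataset,

$$\mathbb P\big(|\mathrm{dec}(x_T)-W|\ge1\big)\le e^{26}\big(2e^{-1/(2C_0^2a^2)}+e^{-c_0d}\big)^{1/2}.$$

This is at most $0.03$ for suitable $c$ and $C$. So the sign of $\mathrm{dec}(x_T)$ identifies either dataset with probability at least $0.9$, which gives $\mathrm{TV}\ge0.8$. ∎

### C.2 Proof of Proposition 4.2

Consider two runs on the same dataset, with the same batches and noise, started at arbitrary points of $B_R$. A gradient step increases their distance by at most $2g$. At each step, shift the noise of the second run toward the first by the smaller of $4g$ and the distance after the gradient step. Projection is non-expansive, so the distance falls by $2g$ or reaches zero. The runs therefore agree after $m=\lceil R/g\rceil$ steps.

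Given the batches, each shift is determined by earlier noise. By the chain rule and data processing, the laws of the two unshifted runs after $m$ steps have KL divergence at most $8g^2m\le8g(R+g)$. The Bretagnolle–Huber inequality states that $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Hence $m$ steps contract total variation by a factor $1-\omega$, where $\omega=\frac12e^{-8g(R+g)}$.

On adjacent datasets, the one-step kernels differ in total variation by at most

$$\frac bn\cdot\frac{2g/b}{\sqrt{2\pi}}\le\frac gn.$$

Writing $\varepsilon_t=\mathrm{TV}(\pi_t,\pi'_t)$, we get $\varepsilon_t\le mg/n$ for $t\le m$, and

$$\varepsilon_{t+m}\le(1-\omega)\varepsilon_t+mg/n .$$

Thus $\varepsilon_t\le mg/(n\omega)$ for all $t$. Since $mg\le R+g$, this is the stated bound. ∎
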